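# The facets with right-hand side 2 of the axial three-index assignment polytope for n ≥ 5

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dokka and Spieksma showed that the wall inequalities form a fifth class of facets with right-hand side 2 of the axial three-index assignment polytope. We determine all such classes. Let $n\ge5$, and consider the facets defined by an inequality with nonnegative integer coefficients and right-hand side 2. Apart from the nonnegativity and clique facets, they form exactly 31 classes up to symmetry. We list these classes explicitly; to our knowledge, 26 of them are new. For $n\ge 5$ this gives a complete answer to a question of Qi and Sun. The proof uses no computer enumeration.

*Keywords:* three-dimensional assignment; facets; wall inequalities; tripartite hypergraphs

## 1. Introduction and Motivation

Let $I,J,K$ be disjoint sets of $n$ *indices* each, and let $V=I\times J\times K$ be the set of *triples*. The axial three-index assignment problem asks for a cheapest partition of the indices into triples:

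$$\min\sum_{t\in V}w_tx_t\quad\text{s.t.}\quad \sum_{t\ni v}x_t=1\ \ (v\in I\cup J\cup K),\qquad x\in\{0,1\}^V. \tag{1.1}$$

The problem is NP-hard, with applications ranging from experimental design to target tracking (see [4]). Cutting-plane methods for it rely on facets of the convex hull $P_I$ of its solutions.

The facets with right-hand side (RHS) 1 were found in the 1980s. Qi and Sun [9] asked whether there are classes with RHS 2 beyond the four then known, and the main theorem of Dokka and Spieksma [4] supplies one more. We find all of them for $n\ge5$. Throughout, "RHS 2" refers to inequalities $ax\le2$ with nonnegative integer coefficients. Some such convention is needed, since scaling and adding equations can give any facet any right-hand side.

Section 2 recalls the known classes. Section 3 presents the 31 classes and derives the main theorem from a combinatorial classification, which is proved in Section 4.

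### 1.1. Literature

Balas and Saltzman [2] determined the clique facets and introduced lifted odd-hole facets. Further families are due to Qi and Balas [8] and Gwan and Qi [6]. Surveys are given in [9] and [4, Section 2], and separation is studied in [3, 4].

We use three ingredients from elsewhere. The first is the exchange of indices between two triples, which is the standard tool in [2, 4, 6]. The second is a non-bipartiteness condition that also appears in Cook's description of the stable set polytopes of graphs with stability number two (see [10]). The third is Aharoni's proof of Ryser's conjecture for tripartite hypergraphs [1], together with the description of the extremal case by Haxell, Narins and Szabó [7].

### 1.2. Preliminaries

We assume $n\ge5$, label each of $I,J,K$ by $1,\dots,n$, and write $ijk$ for $(i,j,k)$. An *axis* consists of the $n$ triples with two prescribed indices, for example $12\bullet=\{12k:k\in K\}$. A *symmetry* relabels $I,J,K$ and permutes their roles. A *class* is an orbit under the symmetries.

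Two triples *meet* if they share an index, and are *disjoint* otherwise. A *matching* is a set of pairwise disjoint triples, and a *clique* is a set of pairwise meeting triples. A set of triples *splits* if it is the union of two cliques. A *cover* of it is a set of indices containing an index of each of its triples.

A *weighting* is a vector $a\in\mathbb Z_{\ge0}^V$ that gives every matching weight at most 2. Every matching extends to a solution of (1.1), so this says exactly that $ax\le2$ is valid for $P_I$. We write $H$ for the support of $a$. A *core* is a matching of weight 2 inside $H$.

A weighting is *maximal* if no coefficient can be raised. Equivalently, every triple of weight 0 is disjoint from a core, and every triple of weight 1 is disjoint from another of weight 1. A maximal weighting is determined by its support, because the triples of weight 2 are those that meet all of $H$. A weighting is *primitive* if it is maximal and $H$ does not split.

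## 2. Known facet classes of $P_I$

### 2.1. Right-hand side 1

Let $Q(c)$ be the union of the three axes through the triple $c$.

**Fact 1** ([2]). *Every maximal clique is a plane (all triples containing a given index), a set $Q(c)$ (type I), or a symmetric image of $\{111,122,212,221\}$ (type II). For a clique $C$ of type I or II, $x(C)\le1$ defines a facet.*

We call these the *clique facets*. A facet of the form $x_t=0$ is *trivial*.

### 2.2. Right-hand side 2

**Fact 2.** *For sufficiently large $n$, the lifted 5-hole inequalities [2], the $P(2)$ inequalities [8], the bull and comb inequalities with RHS 2 [6], and the wall inequalities [4] define facets.*

These are classes 4, 30, 1, 9 and 8 below, respectively.

## 3. The Thirty-One Classes

### 3.1. The inequalities

Each row of Table 1 describes a set $H$ by its axes and its *cells*, which are the triples of $H$ lying on none of those axes. In classes 1–3 the triple $111$ has coefficient 2. Every other triple of $H$ has coefficient 1.

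| Class | Axes | Cells |
|---|---|---|
| 1 (bull) | 11•, 1•1, •11, 12•, 1•2, •12, •21 | none |
| 2 | 11•, 1•1, •11, 12•, 1•2, •12, 21• | 221 |
| 3 | 11•, 1•1, •11 | 122, 133, 212, 313, 221, 331 |
| 4 (5-hole) | 11•, 21•, •11, •12, 1•1, 1•2, 2•1, 2•2 | none |
| 5 | 11•, 21•, •11, •12, 1•1, 1•2, 12• | 221, 222 |
| 6 | 11•, 21•, •11, •12 | 123, 131, 132, 221, 222, 233 |
| 7 | 11•, 21•, •11, 1•1, 2•1, 12•, 1•2 | 222 |
| 8 (wall) | 11•, 21•, •11, 1•1, 2•1 | 122, 133, 223, 232 |
| 9 (comb) | 11•, 1•1 | 123, 132, 222, 233, 311, 323, 332 |
| 10 | 11• | 123, 131, 132, 213, 222, 233, 311, 312, 323, 332 |
| 11 | 11•, 1•1 | 122, 133, 211, 222, 312, 321, 323, 332 |
| 12 | 11• | 122, 131, 133, 211, 213, 222, 312, 321, 323, 332 |
| 13 | 11• | 121, 122, 133, 211, 222, 312, 313, 321, 323, 332 |
| 14 | 11•, 1•2 | 121, 133, 211, 222, 312, 313, 321, 332 |
| 15 | none | 111, 122, 134, 143, 211, 222, 233, 244, 312, 321 |

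*Table 1: Classes 1–15.*

The remaining classes have coefficients 0 and 1 and use only triples with $i,j\le3$. Arrange the nine pairs $ij$ as

$$\begin{matrix}11&22&33\\23&31&12\\32&13&21\end{matrix} \tag{3.1}$$

and replace each pair $ij$ by the set $\{k: ijk\in H\}$. Table 2 lists the resulting arrays line by line, writing $12$ for $\{1,2\}$. For example, the first line of class 18 stands for the triples $111,112,221,222,331$. The last column gives the nonzero degrees in $I$, $J$ and $K$, where the degree of an index is the number of triples of $H$ containing it.

| Class | Array | Degrees |
|---|---|---|
| 16 | 12 12 12 / 23 23 23 / ∅ ∅ ∅ | 444; 444; 633 |
| 17 | 12 12 12 / 34 34 34 / ∅ ∅ ∅ | 444; 444; 3333 |
| 18 | 12 12 1 / 23 23 23 / ∅ ∅ 1 | 543; 543; 543 |
| 19 | 12 12 1 / 34 34 34 / ∅ ∅ 1 | 543; 543; 4332 |
| 20 | 12 12 1 / 23 23 3 / ∅ ∅ 13 | 633; 633; 444 |
| 21 | 12 12 1 / 34 34 3 / ∅ ∅ 13 | 633; 633; 4422 |
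| 22 | 1 2 12 / 3 4 34 / 13 24 ∅ | 552; 552; 3333 |
| 23 | 12 1 12 / 2 3 23 / 12 13 ∅ | 652; 553; 553 |
| 24 | 23 1 1 / 2 13 2 / 23 13 ∅ | 552; 444; 444 |
| 25 | 23 1 1 / 2 4 24 / 23 14 ∅ | 642; 543; 4332 |
| 26 | 23 1 1 / 23 4 4 / 23 14 ∅ | 543; 543; 3333 |
| 27 | 23 1 1 / 2 14 2 / 23 14 ∅ | 552; 444; 4422 |
| 28 | 1 1 23 / 1 1 23 / 1 1 23 | 444; 444; 633 |
| 29 | 1 1 23 / 1 1 23 / 4 4 23 | 444; 444; 4332 |
| 30 ($P(2)$) | 1 1 23 / 1 1 23 / 23 23 23 | 554; 554; 554 |
| 31 | 1 1 23 / 1 1 23 / 24 24 2 | 553; 553; 5422 |

*Table 2: Classes 16–31.*

The support of class 17 is known in another setting: it is Drisko's row-Latin rectangle without a transversal [5], for three symbols.

**Theorem 3.** *Let $n\ge5$.*

*(i) Every inequality $ax\le2$ in classes 1–31 defines a facet of $P_I$ that is neither trivial nor a clique facet.*

*(ii) The 31 classes are distinct, and distinct inequalities in them define distinct facets.*

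*(iii) Every facet of $P_I$ defined by an inequality $ax\le2$ with $a\in\mathbb Z_{\ge0}^V$ is trivial, a clique facet, or one of the facets in (i).*

The proof rests on the following statement, which we prove in Section 4. It includes the validity of the listed inequalities.

**Theorem 4.** *For $n\ge5$, the primitive weightings are exactly the members of classes 1–31.*

### 3.2. The inequalities define facets of $P_I$

We start with three lemmas, none of which depends on Theorem 4.

**Lemma 5.** *Let $R\subseteq V$ contain no three pairwise disjoint triples. If two distinct triples $c,c'$ meet each other and both meet every triple of $R$, then $R$ splits.*

*Proof.* If $c$ and $c'$ share two indices, these two indices cover $R$. Otherwise we may take $c=111$ and $c'=122$. The triples of $R$ with $i\ne1$ then lie on $\bullet12$ or $\bullet21$. If they form a clique, $R$ splits. If not, $R$ contains disjoint triples $i12$ and $i'21$ with $i,i'\ne1$. Every $1jk\in R$ meets one of these, so $j\le2$ or $k\le2$. Hence $R\subseteq Q(112)\cup Q(121)$. ∎

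**Lemma 6.** *Let $a$ be primitive, and let $\Gamma$ be the graph on the triples of weight 1 in which disjoint triples are adjacent. Then no component of $\Gamma$ is bipartite.*

*Proof.* Suppose a component has bipartition $Y,Z$. Both sides are nonempty by maximality. Put $R=H\setminus(Y\cup Z)$. The sets $Y,Z$ are cliques whose triples meet all of $R$, so a splitting of $R$ would give a splitting of $H$. Thus $R$ does not split. By Lemma 5, $Y=\{g\}$, $Z=\{h\}$, and no triple has weight 2.

Choose $t\ne g$ that shares two indices with $g$ and is disjoint from $h$. Then $t\notin H$. A triple of $H\setminus\{h\}$ that is disjoint from $t$ contains the remaining index of $g$ and meets $h$. So no core is disjoint from $t$, contradicting maximality. ∎

Call a function on triples *additive* if it has the form $\lambda_i+\mu_j+\nu_k$.

**Lemma 7.** *If $\alpha$ has the same total on all perfect matchings of an $m\times m\times m$ subcube of $V$, where $m\ge3$, then $\alpha$ is additive on that subcube.*

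*Proof.* Exchanging the first indices of two disjoint triples gives
$$\alpha_{ijk}-\alpha_{i'jk}=\alpha_{ij'k'}-\alpha_{i'j'k'}\qquad(j\ne j',\ k\ne k').$$
As $m\ge3$, any two pairs $jk$ are both disjoint from some third pair. So this difference does not depend on $jk$. The same holds in the other two directions, which proves additivity. ∎

*Proof of Theorem 3.* For a core $M$, let $V_M$ be the subcube of triples disjoint from $M$. It has order at least 3, and $a$ vanishes on it. Each of its perfect matchings extends $M$ to a solution with $ax=2$.

**The facet property.** Let $a$ be one of the tabulated weightings, and put $z=nnn$. The label $n$ is not used in the tables, so $a$ vanishes on $Q(z)$. An additive function that vanishes on $Q(z)$ is zero. Hence $a$ is not additive, and by Lemma 7 the nonempty face $F=\{x\in P_I:ax=2\}$ is proper.

Let $\alpha x=\alpha_0$ hold on $F$. Subtract the additive function $\alpha_{inn}+\alpha_{njn}+\alpha_{nnk}-2\alpha_{nnn}$, which amounts to subtracting a combination of the equations in (1.1). We may then assume that $\alpha$ vanishes on $Q(z)$.

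Let $a_t=0$, and choose a core $M$ disjoint from $t$. If a triple of $M$ has the label $n$ in some position, then it lies on an axis of $H$ that is free in that position. Move it along this axis to a label different from $n$, from that of $t$, and from that of the other triple of $M$. In this way we obtain a core $M$ with $t,z\in V_M$. By Lemma 7, $\alpha$ is additive on $V_M$, and hence zero there. So $\alpha_t=0$.

It follows that $\alpha(M)=\alpha_0$ for every core $M$. Thus $\alpha_c=\alpha_0$ when $a_c=2$, and $\alpha_g+\alpha_h=\alpha_0$ on every edge of $\Gamma$. By Lemma 6, $\alpha=\alpha_0/2$ on all vertices of $\Gamma$. Therefore $\alpha=(\alpha_0/2)a$, and $F$ is a facet. By maximality every triple occurs in some solution in $F$, so $F$ is not trivial.

**Distinct inequalities give distinct facets.** Let each of $a,b$ be a primitive weighting, or twice the incidence vector of a clique of type I or II. Both are maximal. Neither is positive on a whole $3\times3$ block of triples through one index $v$. This is clear for the cliques. For a primitive weighting, such a block would force the triples of the support avoiding $v$ to form a clique, and the support would split.

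Suppose $a$ and $b$ define the same facet, and let $M$ be a core of $a$. By Lemma 7, $b$ is additive on $V_M$. Write it there as $\kappa+\lambda_i+\mu_j+\nu_k$, where each of $\lambda,\mu,\nu$ has minimum 0. Then $\kappa\ge0$. Any positive term would produce a positive $3\times3$ block, so $b=0$ on $V_M$.

Every triple outside the support of $a$ lies in some $V_M$, so the support of $b$ is contained in that of $a$. By symmetry the supports are equal, and hence $a=b$. This completes (i) and proves the second claim of (ii).

**The classes are distinct.** The largest coefficient, the numbers of axes and cells, and the degrees in Table 2 separate all classes except within three groups.

- *Classes 11 and 14.* The two axes share the index $i=1$ and cross in one triple. The third axis of $V$ through that triple contains exactly one more triple of $H$. Its first index has degree 2 in class 11 and degree 4 in class 14.
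- *Classes 10, 12 and 13.* Only in class 10 do the triples avoiding both fixed indices of the axis form a clique of type II. Only in class 13 does an index of $I\cup J$ have degree 2.
- *Classes 16 and 28.* The degrees single out $K$, and only class 16 has empty entries.

**Completeness.** Let $ax\le2$ define a nontrivial facet $F$. If some $a_t$ could be raised, then $x_t=0$ would hold on $F$. So $a$ is maximal. If $H$ does not split, Theorem 4 applies.

If $H$ splits, then $ax=x(C_1)+x(C_2)$ for two cliques, where the triples of weight 2 are placed in both. Both equations $x(C_h)=1$ hold on $F$, and at least one of them, say the first, does not hold on all of $P_I$. It therefore defines $F$. The clique $C_1$ is maximal because $F$ is nontrivial, and it is not a plane. By Fact 1, $F$ is a clique facet. ∎

*Remark.* Part (i) fails for $n=4$. If $H\subseteq\{1,2,3\}^3$, as in class 16, then a solution with $ax=2$ places the three indices labelled 4 in its two other triples. So the face lies in the clique facet $x(Q(444))=1$. The wall theorem of [4] is stated for $n\ge4$, and we do not revisit its case $n=4$.

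## 4. Classification

We now prove Theorem 4. In each case below we derive the possible weightings and then check that they are primitive.

**Fact 8** ([1]; [7, Theorem 1.1 and Definitions 1.3–1.6]). *If the largest matching in $H\subseteq V$ has size $\nu$, then $H$ has a cover of size at most $2\nu$. If it has no smaller cover, then $H$ is contained in the union of $\nu$ cliques of type I or II.*

Call a cover of size three *mixed* if it is not contained in one of $I,J,K$.

**Lemma 9.** *Up to symmetry, every primitive weighting falls into one of the following cases.*

*Case 1: some triple has weight 2.*

*Case 2: all weights are at most 1, and the indices $i=1$, $i=2$, $j=1$ cover $H$.*

*Case 3: all weights are at most 1, the indices $i=1,2,3$ cover $H$, and $H$ has no mixed cover.*

*Proof.* Since $H$ does not split, it has no cover of size two, and by Fact 8 it has one of size three. A cover with one index in each of $I,J,K$ is a triple meeting all of $H$, and that triple has weight 2 by maximality. ∎

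Call $H$ *saturated* if it is maximal among the sets without three pairwise disjoint triples. The incidence vector of $H$ is primitive exactly when $H$ is saturated, $H$ does not split, and no triple meets all of $H$.

**Lemma 10.** *Let $H$ be saturated.*

*(a) If $H$ is one of the sets in classes 4–31, then it does not split.*

*(b) If a triple $c$ meets all of $H$, then $Q(c)\subseteq H$.*

*Proof.* (a) A saturated set that splits is the union of two maximal cliques. If one of them is a plane, the set has at least ten axes. Otherwise, note that an axis not contained in a clique of type I or II shares at most one triple with it. So the set has five or six axes and no cell, or three axes and at most four cells, or no axis and at most eight cells. None of classes 4–31 has these counts.

(b) For $t\in Q(c)$, the triples of $H$ disjoint from $t$ all contain the same index of $c$. Hence $t\in H$. ∎

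In a complete bipartite graph, *row* $j$ and *column* $k$ denote the sets of edges with first end $j$ and second end $k$, respectively. For a set $R$ of edges, $R^\perp$ is the set of edges meeting every edge of $R$. The *cross* of an edge $e$ is $D(e)=\{e\}^\perp$. Two graphs $G,G'$ *cross-intersect* if $G'\subseteq G^\perp$.

**Lemma 11.** *If $R$ and $R^\perp$ are nonempty, then $R^\perp$ is a cross, a row, a column, a single edge, or two disjoint edges. Two nonempty cross-intersecting graphs satisfy one of the following, up to relabelling:*

*(a) they lie in a common row or a common column;*

*(b) one is $\{22\}$, and the other lies in $D(22)$ and has an edge other than $22$ in row 2 and one in column 2;*

*(c) they are $\{22,33\}$ and $\{23,32\}$.*

*Proof.* If a graph contains disjoint edges $22,33$, then only $23$ and $32$ can meet all its edges. Otherwise it lies in a row or a column. If it then has at least two edges, the edges meeting all of them form exactly that row or column. Both statements follow. ∎

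### 4.1. Case 1: a triple has weight 2

Let $a_{111}=2$. By Lemma 5 no other triple has weight 2. All of $H$ meets $111$, and three pairwise disjoint triples meeting $111$ share exactly one index each with it. Hence $Q(111)\subseteq H$. The rest of $H$ is given by three bipartite graphs on the labels other than 1:
$$A=\{jk:1jk\in H\},\qquad B=\{ik:i1k\in H\},\qquad C=\{ij:ij1\in H\}.$$
Validity and maximality amount to
$$A=R_A^\perp,\quad\text{where } R_A=\{jk:\ ik\in B\text{ and } i'j\in C\text{ for some }i\ne i'\}, \tag{4.1}$$
together with the analogous equations for $B$ and $C$.

The set $H$ does not split if and only if every two of $A,B,C$ contain a pair of disjoint edges, one from each. Indeed, if $A$ and $B$ have no such pair, then the triples of $H$ with $k\ne1$ form a clique. Conversely, all triples coming from $A$ are disjoint from $211$, and similarly for $B$ and $C$. So three such pairs yield a closed walk of length 9 in which consecutive triples are disjoint, and this rules out a splitting.

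Thus $A,B,C,R_A,R_B,R_C$ are nonempty, and Lemma 11 applies.

*Suppose one of the graphs is a cross,* say $A=D(22)$. Then $R_A=\{22\}$. If all edges of $B$ have $k=2$ and all edges of $C$ have $j=2$, maximality gives class 1. Otherwise we may assume that $B$ has an edge with $k\ne2$, and that its first end is $i=2$. Then all edges of $C$ have $i=2$. Some edge of $B$ has $i\ne2$, so $C=\{22\}$ and $B\subseteq D(22)$. Maximality gives class 2.

*Suppose none is a cross.* If one is a row or a column, we may assume that $A$ is the row $j=2$. Then $R_A$ lies in that row, and $C$ has an edge with $j\ne2$, say with $i=2$. All edges of $B$ then have $i=2$. So $R_C=\{22\}$ and $C$ is a cross, a contradiction.

If one graph, say $B$, is a single edge, then $R_A$ lies in a column and $A$ contains that column, again a contradiction.

So each graph consists of two disjoint edges, and $R_A=A^\perp$ has exactly two edges. This forces $B$ and $C$ to use the same two first indices. We may take $B=C=\{22,33\}$. Then $R_A=\{23,32\}$ and $A=\{22,33\}$, which is class 3.

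Conversely, classes 1–3 satisfy (4.1), its two analogues, and the condition on disjoint pairs. By Lemma 5 no second weight can be raised to 2. So these weightings are primitive.

### 4.2. Case 2: two first indices and a second index cover $H$

Three pairwise disjoint triples that meet the cover contain exactly one of its indices each. Hence $11\bullet$ and $21\bullet$ lie in $H$. For $h=1,2$ put $G_h=\{jk:j\ge2,\ hjk\in H\}$. In this subsection all graphs live on the rows $j\ge2$.

There is a pair of disjoint edges in $G_1\times G_2$, since otherwise the triples of $H$ with $j\ne1$ form a clique. Let $S$ be the set of columns used by every such pair. For $i\ge3$ we have $i1k\in H$ if and only if $k\in S$. Since $H$ has no cover of size two, $1\le|S|\le2$. Saturation gives
$$G_1=\bigcap_{k\in S}\big(\text{column }k\ \cup\ (G_2\setminus\text{column }k)^\perp\big), \tag{4.2}$$
and the same with $G_1$ and $G_2$ exchanged.

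*Suppose $S=\{1,2\}$.* If both graphs lie in columns 1 and 2, we obtain class 4. So let $G_1$ have an *outer* edge, meaning one in a column $k\ge3$. An outer edge of either graph meets all edges of the other. Fix disjoint edges $e_1\in G_1$ in row 3 and $e_2\in G_2$ in row 2. The outer edges of $G_1$ lie in row 2, those of $G_2$ lie in row 3, and the other edges of $G_2$ lie in row 2.

If $G_2$ has no outer edge, saturation gives $G_2=\{21,22\}$, and $G_1$ is the union of row 2 and columns 1 and 2. This is class 5. Otherwise the non-outer edges of $G_1$ lie in row 3, and all outer edges lie in one column, say column 3. Then $G_1=\{23,31,32\}$ and $G_2=\{21,22,33\}$, which is class 6.

*Suppose $S=\{1\}$.* Both graphs contain column 1, and their remainders form a maximal cross-intersecting pair on the other columns.

- If a remainder is empty, say that of $G_1$, then $H$ lies in the union of $Q(111)$ and a plane. This is impossible.
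- If the remainders lie in a common column, that column belongs to $S$. This is impossible.
- If they lie in a common row, say row 2, then every triple of $H\cup\{321\}$ contains two of the five indices $i=1,2$, $j=1,2$, $k=1$. So $321$ could be added, which is impossible.

The alternatives (b) and (c) of Lemma 11 remain, and they give classes 7 and 8.

Conversely, in classes 4–8 the set $S$ is as stated and both versions of (4.2) hold. So there are no three pairwise disjoint triples, and no triple meeting the cover can be added. Now let $ijk$ avoid the cover. In none of the five classes does $G_1\cup G_2$ lie in a cross. So some edge $j'k'$, say of $G_1$, is disjoint from $jk$. Then $1j'k'$ and a suitable triple of $21\bullet$ form a core disjoint from $ijk$. Thus $H$ is saturated.

A triple meeting all of $11\bullet$ and $21\bullet$ has $j=1$. It could meet all of $H$ only if $G_1$ or $G_2$ lay in one column, which is not so. By Lemma 10(a), classes 4–8 are primitive.

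### 4.3. Case 3: three first indices cover $H$

For $h=1,2,3$ put $G_h=\{jk:hjk\in H\}$. An *$h$-blocker* is a pair of disjoint edges, one from each of the two graphs other than $G_h$. We list the edge of the lower-numbered graph first. An edge meets a blocker if it meets one of its two edges. The set $H$ is saturated if and only if
$$G_h=\{e: e\text{ meets every }h\text{-blocker}\}\quad(h=1,2,3),\qquad G_1\cap G_2\cap G_3=\emptyset. \tag{4.3}$$
The last condition says that no triple with $i\ge4$ can be added.

Classes 9–31 have at most two axes. So by Lemma 10, they are primitive once they are shown to be saturated.

#### 4.3.1. Subcase A: $H$ contains an axis

We may assume that $G_1$ contains row 1. Let $G_h'$ be $G_h$ without row 1. By (4.3), $1k\in G_2$ if and only if every disjoint pair in $G_1'\times G_3'$ uses column $k$, and likewise with $G_2$ and $G_3$ exchanged. No edge of row 1 lies in both $G_2$ and $G_3$.

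The graphs $G_2'$ and $G_3'$ cross-intersect. As there is no mixed cover, they are nonempty and do not lie in a common row or column. So (b) or (c) of Lemma 11 holds.

*Suppose $G_2'=\{22,33\}$ and $G_3'=\{23,32\}$.* The index $i=1$ and columns 2, 3 do not cover $H$, so by symmetry we may assume $11\in G_3$. The 1-blockers $(22,11)$ and $(33,11)$ give $G_1\subseteq D(11)\cup\{23,32\}$. Row 1 and columns 2, 3 do not cover $H$, so $U=\{j\ge2:j1\in G_1\}$ is nonempty.

An edge $j1$ with $j\in U$ is disjoint from an edge of $G_2'$ and from an edge of $G_3'$. So within row 1, $G_3$ can use only columns 1, 2, 3, and $G_2$ only columns 2, 3. Hence $23$ and $32$ meet every 1-blocker and lie in $G_1$.

If $U=\{3\}$, the edges in row 1 are $13$ for $G_2$ and $11,12$ for $G_3$. This is class 10, and $U=\{2\}$ is symmetric. For any other $U$, the only edge of $G_2\cup G_3$ in row 1 is $11\in G_3$. Then $G_1=D(11)\cup\{23,32\}$, which is class 9.

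*Suppose $G_2'=\{22\}$, with $G_3'$ as in Lemma 11(b).* The edge $12$ meets all of $G_2$, so $12\in G_3$ and $12\notin G_2$. The edge $22$ meets all of $G_2'\cup G_3'$, so $22\in G_1$ and $22\notin G_3$. Some 3-blocker therefore misses $22$, and we label it $(33,11)$. Together with the 3-blocker $(33,22)$ it gives
$$\{12,32\}\subseteq G_3\subseteq\{12,13,21,23,32\}.$$

We claim that $21\in G_3$. Otherwise $G_3'=\{23,32\}$, and the 1-blockers $(11,23)$ and $(11,32)$ confine $G_1'$ to column 1 and the edges $22,33$. A 3-blocker missing $21$ must then be $(33,1k)$ with $k\ge4$. The edge $1k$ confines $G_1'$ to column $k$ and $22,33$ in the same way. So $G_1'=\{22,33\}$, which cross-intersects $G_3'$. This gives $12\in G_2$, a contradiction.

The 2-blocker $(33,21)$ now shows that $\{11,22\}\subseteq G_2\subseteq\{11,13,22\}$. By (4.3), $G_1$ is determined by $G_2$ and $G_3$.

- If $23\in G_3$, then $13$ lies in neither of $G_2,G_3$, in $G_2$ only, or in $G_3$ only. These are classes 11, 12 and 13.
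- If $23\notin G_3$, some 3-blocker $(f,11)$ misses $23$. The edge $f\in G_1$ is disjoint from $13$ and $21$, so $13\notin G_2$. The index $i=1$ and columns 1, 2 do not cover $H$, so $13\in G_3$. This is class 14.

Conversely, in classes 9–14 the graph $G_1$ consists exactly of the edges meeting all 1-blockers, and $G_2\cap G_3=\emptyset$. It remains to see that $G_2$ and $G_3$ cannot grow.

In classes 9 and 10, row 1 of $G_1$ excludes new edges outside row 1, and the edges in row 1 were determined above. In classes 11–14, the blockers whose $G_1$-edge is $33$ or lies in row 1 leave only four candidates. Whenever one of them is absent, it misses a blocker:

- $13$ for $G_2$ misses $(21,32)$;
- $31$ for $G_2$ misses $(12,23)$ or $(22,13)$;
- $13$ for $G_3$ misses $(31,22)$;
- $23$ for $G_3$ misses $(32,11)$.

So (4.3) holds.

#### 4.3.2. Subcase B: no axis, and $G_1\cup G_2\cup G_3$ has four disjoint edges

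Since $H$ has no axis, for each $h$ every row and every column is avoided by some $h$-blocker. Since $H$ has no mixed cover, each $G_h$ has two disjoint edges.

*Step 1: there are four pairwise disjoint edges, two in one graph and two in another.* Assign each of four disjoint edges to a graph containing it. At most two graphs are used, so two other distributions must be considered.

First let $11,22,33,44\in G_1$. The four ends of any 1-blocker then carry the labels 1, 2, 3, 4, and we may assume that $(12,34)$ is one. If $21\in G_2$ or $43\in G_3$, we are done. Otherwise $G_2\subseteq D(34)\cup\{12\}$ and $G_3\subseteq D(12)\cup\{34\}$. A 1-blocker avoiding row 1 uses column 1, which forces $31\in G_2$. A 1-blocker avoiding row 3 likewise forces $13\in G_3$. Then $(31,13)$ is a 1-blocker missing $22$, a contradiction.

Next let $11,22,33\in G_1$ and $44\in G_2$. Then $G_3\subseteq D(44)$, so again the ends of each 1-blocker carry the labels 1, 2, 3, 4. We may assume that $(23,14)$ is a 1-blocker avoiding row 4. Each edge of $G_3$ meets $23$ or $11$, so $G_3\subseteq\{14,41,24,43\}$. A 1-blocker avoiding row 2 uses column 2, so $32\in G_2$ or $12\in G_2$.

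If $32\in G_2$, then $G_3=\{14,41\}$, and the edges $23,32,14,41$ are as required. If $12\in G_2$, then $G_3=\{14,43\}$. A 1-blocker avoiding row 1 must then be $(21,43)$. But now $(21,14)$ is a 1-blocker missing $33$, a contradiction.

*Step 2: $H$ is in class 15.* Let $A=\{11,22\}\subseteq G_1$ and $B=\{33,44\}\subseteq G_2$, so that $A^\perp=\{12,21\}$ and $B^\perp=\{34,43\}$. Then $G_3\subseteq A^\perp\cup B^\perp$, and
$$g\in G_3\cap A^\perp\ \Rightarrow\ G_1\subseteq D(g)\cup B^\perp,\qquad g\in G_3\cap B^\perp\ \Rightarrow\ G_2\subseteq D(g)\cup A^\perp. \tag{4.4}$$

Suppose $G_3=A^\perp$. Then $G_1\subseteq A\cup B^\perp$, and the 2-blockers avoiding rows 3 and 4 force equality. By (4.3), $G_2=A\cup B$. This is class 15. The case $G_3=B^\perp$ is symmetric.

Otherwise we may assume $12,34\in G_3$. Suppose that $G_1$ has an edge $f_1\in B^\perp$ and $G_2$ has an edge $f_2\in A^\perp$. Every such pair is a 3-blocker, so necessarily $f_1=34$, $f_2=12$ and $G_3=\{12,34\}$. By (4.4), no 1-blocker then avoids row 1, a contradiction. So by symmetry we may assume $G_2\cap A^\perp=\emptyset$.

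By (4.4), every 1-blocker now takes its $G_3$-edge from $A^\perp$. Avoiding rows 1 and 2 requires $A^\perp\subseteq G_3$, and hence $G_1\subseteq A\cup B^\perp$. A 2-blocker avoiding row 3 must contain $43$, in $G_1$ or in $G_3$. In both cases $G_2\subseteq D(43)\cup A$. As also $G_2\subseteq D(34)$, we get $G_2=B$, and then $B^\perp\subseteq G_3$ by (4.3). Since $A\subseteq G_1$, $B^\perp\subseteq G_3$ and $G_2=(B^\perp)^\perp$, this is the situation already treated, with the graphs renamed.

Conversely, $G_1=A\cup B^\perp$, $G_2=A\cup B$, $G_3=A^\perp$ satisfy (4.3).

#### 4.3.3. Subcase C: no axis, and $G_1\cup G_2\cup G_3$ has no four disjoint edges

By König's theorem, three indices of $J\cup K$ cover $H$. This cover is not mixed, so we may assume $H\subseteq\{1,2,3\}^2\times K$. We describe $H$ by its array, as in Section 3.1, and call the elements of $K$ *colours*. From now on $12$ denotes a pair of colours.

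Two positions of (3.1) are disjoint exactly when they are distinct and lie on a common horizontal or vertical *line*. A *diagonal* is a set of three positions, no two on a line. The six diagonals are the sets with fixed $i$ or fixed $j$. Permuting parallel lines and transposing are therefore induced by symmetries.

If $H$ contained three triples of one axis, no core could avoid the two fixed indices of that axis, and the whole axis would lie in $H$. Hence:

**(C1)** Each entry has at most two colours, and no colour occurs in all three entries of a diagonal.

For entries $X,Y$, let $X\circ Y$ be the set of colours $k$ for which $X,Y,\{k\}$ have no system of distinct representatives. Explicitly,
$$X\circ Y=\begin{cases}K&\text{if one of }X,Y\text{ is empty, or they are the same singleton},\\ X\cup Y&\text{if both are nonempty and }|X\cup Y|=2,\\ \{k\}&\text{if one is }\{k\}\text{ and the other is a pair without }k,\\ \emptyset&\text{if they are distinct pairs.}\end{cases}$$
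Saturation within $\{1,2,3\}^2\times K$ means:

**(C2)** Each entry is the intersection of the two products formed from the other entries on its two lines.

Conversely, (C1) and (C2) imply that $H$ is saturated. Indeed, let a triple have $i\ge4$ or $j\ge4$. By (C1) we can replace these large indices by indices at most 3 so that the new triple is not in $H$. A core disjoint from the new triple is also disjoint from the original one.

The arrays of Table 2 satisfy (C1) and (C2), as one reads off entry by entry. It remains to show that there are no others.

If two empty entries were not on a common line, some entry would have both products equal to $K$, contrary to (C1). So all empty entries lie on one line. Call a line *wide* if it consists of two equal singletons and a pair disjoint from them. By Hall's theorem, a line without an empty entry is wide or carries at most two colours.

**At least two empty entries.** Let them be at positions $(3,1)$ and $(3,2)$. By (C2), the two entries above each of them are distinct pairs. Applying (C2) to those pairs shows that the array is
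$$\begin{matrix}P&P&X\\P'&P'&Y\\\emptyset&\emptyset&Z\end{matrix}\qquad\text{with }\ \emptyset\ne X\subseteq P,\quad\emptyset\ne Y\subseteq P',\quad Z=X\circ Y.$$
We may take $P=12$ and $P'\in\{23,34\}$.

- If $Z=\emptyset$, then $X=P$ and $Y=P'$. These are classes 16 and 17.
- If $Z$ is a singleton, then up to symmetry $X=Z=1$ and $Y=P'$. These are classes 18 and 19.
- If $Z$ is a pair, then $Z=X\cup Y$, and $P\cap P'\cap Z=\emptyset$ by (C1). Up to symmetry $X=1$ and $Y=3$. These are classes 20 and 21.

**Exactly one empty entry.** By (C2) the array is
$$\begin{matrix}p&q&p\circ q\\r&s&r\circ s\\p\circ r&q\circ s&\emptyset\end{matrix}$$
and none of the four products is $\emptyset$ or $K$.

Suppose no line is wide. Then the four products are the pairs $p\cup q$, $r\cup s$, $p\cup r$, $q\cup s$, and each of $p,q,r,s$ is the intersection of the two pairs on its lines. If $p,q,r,s$ are all singletons, they must be distinct, which is class 22. Otherwise let $p=12$, so that $q,r\subseteq12$. Applied to the diagonal through $p$, $r\circ s$ and $q\circ s$, condition (C1) gives $p\cap s=\emptyset$. So we may take $s=3$, and $q,r$ are distinct singletons. This is class 23.

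Suppose some line is wide, say $p=23$ and $q=1$. By (C2) at $p$, we have $r\subseteq23$ and $p\circ r=23$. If $s$ were a pair without colour 1, then (C2) at $s$ would give $r\circ s=s$. The corner entry would then be $(1\circ s)\cap(23\circ1)=1$, which is not empty. Hence $s$ is $\{d\}$ or $\{1,d\}$ for some $d\ne1$, and $q\circ s=\{1,d\}$. We may take $d\in\{3,4\}$.

- If $d=3$, then $3\notin r\circ s$ by (C1). The only possibility is $(r,s)=(2,13)$, which is class 24.
- If $d=4$, then up to exchanging colours 2 and 3, $(r,s)$ is $(2,4)$, $(23,4)$ or $(2,14)$. These are classes 25, 26 and 27.

**No empty entry.** At least three colours occur, because $H$ has no cover of size two. If exactly three occur, we may exchange the role of $K$ with that of $I$ or $J$. A colour missing from a diagonal then produces an empty entry, and that case has been treated. So we may assume:

**(C3)** If only three colours occur, each of them occurs on every diagonal.

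Suppose no line is wide. Then every product along a line is a pair or $K$. On a line of three singletons two would be equal, and by (C2) the third would equal a product, which is impossible. So every line contains a pair, which is its colour set. By (C2), each entry is the intersection of the colour sets of its two lines.

The horizontal and vertical lines thus have the same family of colour sets. These pairs intersect pairwise, and by (C1) they have no common colour. So the array is $12\ 2\ 1\,/\,2\ 23\ 3\,/\,1\ 3\ 13$. Here each colour has degree 4, while the main diagonal carries six triples. After exchanging roles we obtain an array with a colour of degree 6, and that array must have a wide line.

We may therefore assume that there is a wide line. By (C2) the array is
$$\begin{matrix}1&1&23\\p&q&X\\r&s&Y\end{matrix}\qquad\text{with }\ X\cup Y=23,\quad X=(p\circ q)\cap23,\quad Y=(r\circ s)\cap23.$$
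We use two observations.

(a) If one of $p,r$ contains a colour $d\ne1$, then the other lies in $\{1,d\}$. The same holds for $q,s$.

(b) If $X=23$, then either $p=q$ is a singleton outside $23$, or $p,q\subseteq23$. If $X$ is a singleton, then $X\subseteq p\cup q$. The same holds for $Y,r,s$.

Up to symmetry there are three possibilities for $X$ and $Y$.

*Let $X=Y=23$.* If $p=q$ and $r=s$ are singletons outside $23$, then by (a) the colours $1,p,r$ are not all distinct. This gives classes 28 and 29. If only one of the two lines is of that kind, say $p=q$, then (a) gives $p=q=1$ and (C2) gives $r=s=23$. This is class 30. If $p,q,r,s\subseteq23$, then colour 1 violates (C3).

*Let $X=23$ and $Y=2$.* We may assume $2\in r$, so that $p\subseteq12$. By (b), either $p=q=1$, or $p=2$ and $q\subseteq23$. In the latter case only three colours occur, by (a). Colour 3 then misses the diagonal through $p$ and $Y$, contrary to (C3).

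So $p=q=1$, and (C2) gives $r=s\circ2$ and $s=r\circ2$. Thus $r=s=\{2,d\}$ is a pair, and $d\ne3$ because $Y=2$. If $d=1$, colour 3 violates (C3). So we may take $d=4$, which is class 31.

*Let $X=2$ and $Y=3$.* We may assume $2\in p$. Then $r\subseteq12$, so $3\in s$ and $q\subseteq13$. Since $2\in p\circ q$ and $3\in r\circ s$, neither $p$ nor $s$ contains a fourth colour. Colour 2 misses the main diagonal, contrary to (C3).

This exhausts the cases and proves Theorem 4. ∎

## 5. Conclusion

For $n\ge5$, the wall inequalities are one of exactly 31 classes of facets of $P_I$, other than the trivial and clique facets, that can be written with nonnegative integer coefficients and RHS 2. Each inequality in these classes has at most one coefficient 2 and is specified by at most eleven indices. Class 15 uses exactly eleven, so there are $\Theta(n^{11})$ such facets, compared with $O(n^8)$ wall facets. We have not tested the new classes in a cutting-plane code, and the classification for RHS 3 remains open.

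## References

[1] Aharoni, R. (2001), Ryser's conjecture for tripartite 3-graphs, Combinatorica 21, 1–4.

[2] Balas, E. and M.J. Saltzman (1989), Facets of the three-index assignment polytope, Discrete Applied Mathematics 23, 201–229.

[3] Dokka, T., I. Mourtos and F.C.R. Spieksma (2017), Fast separation for the three-index assignment problem, Mathematical Programming Computation 9, 39–59.

[4] Dokka, T. and F.C.R. Spieksma (2016), Facets of the axial three-index assignment polytope, Discrete Applied Mathematics 201, 86–104.

[5] Drisko, A.A. (1998), Transversals in row-Latin rectangles, Journal of Combinatorial Theory, Series A 84, 181–195.

[6] Gwan, G. and L. Qi (1992), On facets of the three-index assignment polytope, Australasian Journal of Combinatorics 6, 67–87.

[7] Haxell, P., L. Narins and T. Szabó (2014), Extremal hypergraphs for Ryser's conjecture: home-base hypergraphs, arXiv:1401.0171.

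[8] Qi, L. and E. Balas (1990), A new class of facet-defining inequalities for the three-index assignment polytope, Management Science Research Report 563, Carnegie Mellon University.

[9] Qi, L. and D. Sun (2000), Polyhedral methods for solving three index assignment problems, in: Nonlinear Assignment Problems, P.M. Pardalos and L. Pitsoulis (eds.), Kluwer, 91–107.

[10] Shepherd, F.B. (1994), Near-perfect matrices, Mathematical Programming 64, 295–323.
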